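# Dueling Bandits with Weak Regret When the Winner Cannot Stay

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider content recommendation from pairwise comparisons when the set of available items, the *menu*, changes over time. Weak regret counts the duels that omit the best arm on the current menu. There are $N$ arms, and the better arm wins each duel with probability at least $(1+\mu)/2$. The best existing guarantee on expected regret, inherited from strong regret, is $O(N^2\log T/\mu^2)$. We show that expected weak regret is bounded uniformly in time. If each menu merely has a Condorcet winner, the optimal bound is $N^2/\mu^2$ up to a logarithm. If the arms have a total order, we obtain $O(N^{3/2}\log N/\mu^2)$ for arbitrary menus, and the exact rate $\Theta(N\log N/\mu^2)$ for menus of bounded size. Our main result is that the optimal bound is $N/\mu^2$ up to logarithms for menus of any size, provided each menu lasts for order $\log^4N/\mu^2$ duels. The rate $N\log N$ is unattainable in general: every algorithm suffers $\Omega(N(\log N/\log\log N)^2/\mu^2)$, however slowly the menu changes.

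## 1 Introduction

We consider a recommender that shows two items at a time and observes which one the user picks. Chen and Frazier (2017) argue that such a user is satisfied whenever her favorite item is one of the two, and give restaurant delivery and live broadcasting as examples. The resulting loss is called weak regret. Their algorithm, *Winner Stays*, keeps an incumbent in one slot and tests challengers in the other. Once the incumbent is the best arm, all further testing is free, and regret stops growing.

In both examples, however, the winner often cannot stay. Restaurants close and broadcasters go offline. We ask how much weak regret is unavoidable when the target is the best arm *currently available*.

A single incumbent no longer suffices, since each of exponentially many menus has its own winner. One could learn every pair separately, at a cost quadratic in $N$, and for strong regret this cost is necessary (Saha and Gaillard, 2021). One could instead hope to sort the arms, but the comparisons that sorting needs may never be available. A third approach is to guess an order and correct it after each discovered mistake. About $N\log N$ corrections suffice, but a mistake on a menu of size $k$ can take $k$ duels to discover. For large menus this is quadratic again.

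Our contribution is to show that the quadratic cost is necessary without a total order and avoidable with one. The table gives our bounds on worst-case expected weak regret over an infinite horizon, in units of $1/\mu^2$ and up to constants.

| Setting | Lower bound | Upper bound |
|---|---|---|
| Each menu has a Condorcet winner | $N^2$ | $N^2\log N$ |
| Total order, menu size at most a constant $K\ge3$ | $N\log N$ | $N\log N$ |
| Total order, each menu lasts $\gtrsim\log^4N/\mu^2$ duels | $N(\log N/\log\log N)^2$ | $N\log^7N$ |
| Total order, arbitrary menus | $N(\log N/\log\log N)^2$ | $N^{3/2}\log N$ |

The third row is the main result. There, a menu may hold $N/2$ arms and vanish forever after polylogarithmically many duels, so almost all of its arms go untested. Our algorithm repeatedly discards half of its candidates without dueling them. The key fact is that, on lists of size $k$, it needs only about $N/k$ corrections for having discarded the best arm. This cancels the factor $k$ paid to discover each such error.

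These results concern statistical cost. The two algorithms that use the total order need a lower bound on $\mu$ and take exponential time as stated. We do not close the gap in the last row.

Section 2 discusses earlier work, and Section 3 states the model. Section 4 presents three algorithms and bounds their regret. Section 5 gives the lower bounds. Lemmas are proved in the supplement.

## 2 Related Work

Weak regret originates with Yue et al. (2012). For a fixed menu, Chen and Frazier (2017) obtained bounds independent of time, of order $N^2$ with a Condorcet winner and $N\log N$ with a total order. Further algorithms are due to Peköz et al. (2022), Kolpaczki et al. (2022), and Wang and Ding (2026). The results of Saad et al. (2024) imply that the fixed-menu rate with a Condorcet winner is $\Theta(N/\mu^2)$ when $\mu$ measures the winner's advantage. Kolpaczki et al. also allow preferences to change, with bounds that grow with the number of changes. Our bounds do not depend on the number of menu changes.

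Changing availability is studied under the name of sleeping bandits (Kleinberg et al., 2010). The closest work is that of Saha and Gaillard (2021), who introduced the dueling model we use, with a total order. They consider gap-weighted strong regret and show that its worst-case rate is $N^2\log T/\mu$. This implies weak regret $O(N^2\log T/\mu^2)$. We know of no earlier study of weak regret in their model.

Two problems about noiseless comparisons are also related. In set maxima (Goddard et al., 1993), one must find the maximum of each set in a family, but may compare any two elements. In generalized sorting (Huang et al., 2011; Daliri and Mackey, 2026), comparisons are confined to a known graph, whose edges are available at all times. In our problem the permitted comparisons arrive online and then expire.

We borrow several techniques. Section 4.2 uses von Neumann winners (Dudík et al., 2015) and comparisons within disjoint groups (Valiant, 1975). Section 4.3 uses the halving algorithm (Littlestone, 1988) and the trade between mistakes and requests for information (Helmbold et al., 2000; Sayedi et al., 2010). Locating elements relative to a random sample appears in Goddard et al. (1993). Repeatedly discarding half of the candidates, using a bound on the number of distance scales, appears in Kane et al. (2017). To our knowledge, the potential of Section 4.3 and the construction in Theorem 4(c) are new.

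## 3 Problem Formulation

There are $N\ge3$ arms. Arm $i$ wins a duel against arm $j$ with probability $p_{i,j}=1-p_{j,i}$, independently of the past. We assume $\max(p_{i,j},p_{j,i})\ge p$ for all $i\ne j$, where $p\in(1/2,1]$, and we write $\mu=2p-1$. Arm $i$ is *better* than arm $j$ if $p_{i,j}>1/2$.

At time $t=1,2,\ldots$ the algorithm sees a menu $S_t\subseteq[N]$ with at least two arms. It pulls two distinct arms $i_t,j_t\in S_t$ and observes the winner. The menus are fixed in advance and may depend on the preferences, but they are revealed one at a time.

In the *Condorcet setting*, each offered menu $S_t$ contains an arm $b_t$ that is better than all its other arms. In the *total order setting*, the relation "better" is transitive, so $b_t$ always exists. In that case $\mathrm{rk}(z)\in[N]$ denotes the rank of arm $z$, with rank 1 the best.

The cumulative weak regret is
$$R=\sum_{t=1}^\infty \mathbf 1\{b_t\notin\{i_t,j_t\}\}.$$
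A bound on $\mathbb E[R]$ therefore holds at every horizon.

A *run* is a maximal interval of time on which the menu is constant. The menus are *$L$-stable* if every run has length at least $L$. The algorithm is not told when a run will end. All constants hidden by $O$ and $\Omega$ are absolute.

## 4 Winner Stays with Changing Menus

Winner Stays gives each arm a score, its wins minus its losses, and pulls the two arms with the highest scores. Restricting this rule to the current menu fails.

**Example.** Let $p=1$, and let arms $1,\ldots,5$ be ordered from best to worst. Cycle through the menus $\{1,2\}$, $\{3,5\}$, $\{4,5\}$, $\{2,3,4\}$, holding each for $L$ steps. Whenever the last menu is offered, arm 2 has a negative score and arms 3 and 4 have nonnegative scores. The rule thus incurs regret a quarter of the time.

### 4.1 Winner Stays with Pairwise Scores (WS-P)

We first repair this by keeping one score per pair. Let $M(i,j)$ be the number of wins minus the number of losses of $i$ in all past duels against $j$. The *lead* of $i\in S_t$ is $\min_{j\in S_t\setminus\{i\}}M(i,j)$.

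> **Algorithm 1 (WS-P).** Pull an arm $i_t\in S_t$ with the largest lead, together with an arm $j_t\in S_t\setminus\{i_t\}$ that minimizes $M(i_t,j_t)$.

For the analysis, draw in advance an infinite sequence of independent outcomes for each pair. Let $W_{ij}(s)$ be the wins minus the losses of the better arm in the first $s$ duels of the pair $\{i,j\}$. Define
$$B=\max_{\{i,j\}}\ \sup_{s\ge0}\ \bigl(\mu s/2-W_{ij}(s)\bigr)\ge0 .$$

**Lemma 1.** For all $y\ge0$, $P(B\ge y)\le N^2e^{-\mu y}$. Hence $\mathbb E[B]\le(2\ln N+1)/\mu$ and $\mathbb E[B^2]=O(\log^2N/\mu^2)$.

**Theorem 1.** In the Condorcet setting, WS-P has $\mathbb E[R]\le N^2(4\ln N+3)/\mu^2$.

*Proof.* Suppose WS-P incurs regret at time $t$. The lead of $b_t$ is at least $-B$, so
$$-B\le M(i_t,j_t)\le M(i_t,b_t)\le B .$$
If the pair $\{i_t,j_t\}$ has dueled $s$ times before, then $\mu s/2-B\le W_{i_tj_t}(s)\le B$, so $s\le4B/\mu$. Summing over pairs, the regret is at most
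$$\tfrac12N^2\,(4B/\mu+1).\tag{1}$$
Lemma 1 completes the proof. ∎

Bound (1) also applies to the regret incurred on WS-P steps when other rules choose the remaining duels, provided $M$ counts all duels.

### 4.2 Winner Stays with a Lottery (WS-L)

For the rest of Section 4 we assume a total order and that $p$ is known. Our remaining algorithms share an outer loop, which makes their regret independent of time.

Let $n$ be the smallest odd integer that is at least $12\ln N/\mu^2$. Once a pair has dueled $n$ times it has a permanent *verdict*, won by the arm that won most of those $n$ duels. Let $U_t$ be the set of arms in $S_t$ that have not lost a verdict to another arm in $S_t$. No two arms of $U_t$ have a verdict between them.

> **Outer loop.**
> 1. If $|U_t|\ge2$, call a *search rule*. It may keep control for several steps, but it may only duel pairs that have no verdict.
> 2. If $U_t=\{x\}$ and some other arm of $S_t$ has no verdict with $x$, duel that arm against $x$.
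> 3. Otherwise, take one step of WS-P.

Let $G$ be the event $\{B<\mu n/2\}$.

**Lemma 2.** On $G$, every verdict is correct, $b_t\in U_t$ for all $t$, and cases 2 and 3 incur no regret. For any search rule, $\mathbb E[R\,\mathbf 1_{G^c}]=O(\log N/\mu^2)$.

Our first search rule splits the arms into $g=\lceil\sqrt N\rceil$ fixed groups, each of size at most $g$. It gives each total order $\sigma$ the weight $e^{-\mu d_\sigma}$, where $d_\sigma$ counts the past lottery duels (defined below) whose outcome contradicts $\sigma$. Let $a_{ij}$ be the share of the total weight on orders that place $i$ ahead of $j$.

> **Algorithm 2 (search rule of WS-L).** If $|U_t|>g$, duel two arms of $U_t$ from the same group. Otherwise, play a *lottery duel* as follows. Choose a distribution $\pi$ on $U_t$ such that
> $$\sum_{i\in U_t\setminus\{j\}}\pi_i(2a_{ij}-1)\ge0\quad\text{for every }j\in U_t .$$
> Draw $i_t$ from $\pi$, and draw $j_t$ uniformly from $U_t\setminus\{i_t\}$.

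Such a $\pi$ exists by the minimax theorem, because the matrix with off-diagonal entries $2a_{ij}-1$ and zero diagonal is skew-symmetric.

**Theorem 2.** In the total order setting, if every menu has at most $K$ arms, then WS-L has
$$\mathbb E[R]=O\!\left(\frac{\min\{K,\sqrt N\}\,N\log N}{\mu^2}\right).$$

*Proof.* There are at most $N^{3/2}/2$ pairs within groups. The first branch of Algorithm 2 is therefore taken at most $nN^{3/2}/2$ times, and it is never taken if $K\le g$.

Let $\sigma^*$ be the true order, and let $\Psi=\ln\sum_\sigma e^{-\mu(d_\sigma-d_{\sigma^*})}$. Then $\Psi\ge0$ always, and initially $\Psi=\ln N!$.

Consider a lottery duel on a pair that is wrongly ordered by a share $a$ of the weight. Let $\xi=1$ if the better arm wins and $\xi=-1$ otherwise. Since $\mathbb E[\xi]\ge\mu$, Hoeffding's lemma gives
$$\mathbb E[e^{-\mu\xi}]\le e^{-\mu^2/2}.\tag{2}$$
The duel changes $\Psi$ by $\ln(1-a+ae^{-\mu\xi})$. The expected change is at most $-a(1-e^{-\mu^2/2})\le-a\mu^2/3$.

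Let $\kappa=\min\{K,g\}$, and suppose $b=b_t$ lies in $U_t$. The choice of $\pi$ gives $\sum_{i\ne b}\pi_ia_{ib}\ge(1-\pi_b)/2$. Given $i_t\ne b$, we have $j_t=b$ with probability at least $1/\kappa$. So $\Psi$ falls in expectation by at least $(1-\pi_b)\mu^2/(6\kappa)$, while the probability of regret is at most $1-\pi_b$.

Lottery duels with $b_t\in U_t$ therefore contribute at most $6\kappa\ln(N!)/\mu^2$ to the expected regret. Lemma 2 covers all remaining steps. ∎

### 4.3 Winner Stays with Filters (WS-F)

We now remove the factor $\min\{K,\sqrt N\}$, at the price of logarithms. Set
$$\ell=\lceil\log_2N\rceil,\qquad \varepsilon=\frac1{120\ell},\qquad m=\frac{9\ell}{\varepsilon^2},\qquad L_0=3mn=O\!\left(\frac{\log^4N}{\mu^2}\right).$$

**Matches and records.** A *match* duels two arms until they have a verdict, and returns its winner. It takes no time if the verdict already exists or if the two arms coincide.

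For a *list* $C\subseteq[N]$, let $F_C(h)$ be the fraction of its arms with rank at most $h$. To *measure* an arm $z$ in $C$, draw $m$ arms independently and uniformly from $C$, and match $z$ against each. Let $\alpha$ be the fraction of the draws that equal $z$ or defeat $z$. The triple $(C,z,\alpha)$ is a *record*. It is *accurate* if $|\alpha-F_C(\mathrm{rk}(z))|\le\varepsilon$.

When verdicts are correct, Hoeffding's inequality shows that a measurement is inaccurate with probability at most
$$2e^{-18\ell}\le\min\{\varepsilon,N^{-4}\}.\tag{3}$$

**Filters.** A record locates an arm within one list. To use it on another list, we need to know how the two lists sit relative to each other in the total order. The ranks of a small random sample of arms would tell us this. A filter considers every possible such sample.

There is one filter for each $k\in\{m,2m,4m,\ldots\}$ with $k\le N$, so there are at most $\ell$ filters. Filter $k$ handles lists with $k\le|C|<2k$ and keeps its own records. Put $\rho=m/k\le1$ and $q=\lceil\rho N\rceil$.

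A *sketch* is any sequence $\theta=((y_1,h_1),\ldots,(y_q,h_q))$ of arms $y_i\in[N]$ and claimed ranks $h_i\in[N]$. It estimates $F_C$ by
$$F^\theta_C(h)=\frac N{q|C|}\,\#\{i:y_i\in C,\ h_i\le h\}.$$
The ranks it allows for an arm $z$ are
$$H_\theta(z)=\{h\in[N]:\ |F_C^\theta(h)-\alpha|\le2\varepsilon\text{ for every record }(C,z,\alpha)\text{ of this filter}\}.$$
This set is an interval, possibly empty, because each $F_C^\theta$ is nondecreasing. The weight of a sketch and the potential of the filter are
$$w(\theta)=\prod_{z\in[N]}|H_\theta(z)|^{\rho},\qquad\Phi=\sum_\theta w(\theta).$$
Adding a record never increases $\Phi$. Since $q\le2\rho N$, its initial value $\Phi_0$ satisfies
$$\ln\Phi_0=(2q+\rho N)\ln N\le5\rho N\ln N.\tag{4}$$

A sketch $\theta$ *rules out* $z$ in $C$ if $F_C^\theta(h)>4\varepsilon$ for all $h\in H_\theta(z)$. An arm $z\in C$ is *dismissible* if the sketches that rule it out have total weight at least $\Phi/2$.

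**The algorithm.** WS-F also keeps a set $V$ of total orders, which initially contains all $N!$ of them. Each call to its search rule plays one *block*. If the menu changes, the block is abandoned and control returns to the outer loop. All choices in Step 1 are made deterministically, by lowest index.

> **Algorithm 3 (one block of WS-F).**
>
> **Step 1.** Start with $C=S_t$. While $|C|\ge m$, pass $C$ to the filter for its size.
> - If fewer than half of its arms are dismissible, that filter *stalls* and Step 1 ends.
> - Otherwise, the filter deletes exactly $\lceil|C|/2\rceil$ dismissible arms from $C$.
>
> If no filter stalls, the final list is the *shortlist*. The *incumbent* $x$ is the arm that heads the shortlist under the most orders in $V$.
>
> **Step 2.** Match two arms of $U_t$. Include the incumbent if there is one and it lies in $U_t$.
>
> **Step 3.** If a filter stalled on $C$, measure a uniformly random arm in $C$, give the record to that filter, and end the block.
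>
> **Step 4.** Starting from $x$, play matches in which the winner stays, with the rest of the shortlist as challengers. If the survivor $y$ differs from $x$, remove from $V$ every order in which $y$ does not head the shortlist.
>
> **Step 5.** Continue these matches, taking as challengers $m/\ell$ independent uniform draws from each list that was passed to a filter. If the final survivor was deleted by a filter, measure it in the list passed to that filter, and give that filter the record.

A block uses each filter at most once. It plays at most $3m$ matches, and so lasts at most $L_0$ steps. Step 2 creates a new verdict, so at most $N^2/2$ measurements are ever begun.

### 4.4 Analysis of WS-F

Three lemmas describe a single filter. The first says that its potential cannot fall indefinitely.

**Lemma 3.** If a filter holds at most $N^2/2$ records and all are accurate, then $\Phi\ge1$.

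The second says that catching a wrongly dismissed arm makes a large amount of progress. By (4), this can happen only $O(\rho N\log N)$ times, which is $N/k$ up to logarithms.

**Lemma 4.** Suppose the best arm of $C$ is dismissible. Then an accurate record of that arm in $C$ leaves the potential at most $\Phi/2$.

The third says that a stall makes a smaller amount of progress, which is enough because a stall needs no search.

**Lemma 5.** Suppose verdicts are correct and a filter stalls on $C$. After it receives the record of a uniformly random arm of $C$, its expected potential is at most $(1-\rho/16)\Phi$.

We can now prove the main result.

**Theorem 3.** In the total order setting with $L_0$-stable menus, WS-F has
$$\mathbb E[R]=O\!\left(\frac{N\log^7N}{\mu^2}\right).$$
For arbitrary menus, the same bound holds after adding the total length of all runs shorter than $L_0$.

*Proof.* By Lemma 2, it suffices to fix outcome sequences in $G$ and bound the regret incurred during blocks. All verdicts are then correct, and the only remaining randomness is that of the algorithm's draws.

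*Reduction to counting blocks.* Call a block *clean* if no filter stalls and its incumbent is $b_t$. Every match of a clean block includes $b_t$, so it incurs no regret. It also leaves $V$ and all filters unchanged. Every later block in the same run is therefore clean.

Call a block *early* if at least $L_0$ steps remain in its run when it starts. An early block is always completed, and whether a block is early does not depend on its own draws. The other blocks of a run occupy at most $L_0$ steps in total.

Consider a run of length at least $L_0$. The set $U_t$ only shrinks during the run. So if the run contains any block, it begins with one, and that block is early. If any block of the run is unclean, so is this first one. The regret in the run is thus at most $2L_0$ times its number of unclean early blocks. A shorter run contributes at most its length.

*Blocks in which $b_t$ reaches the shortlist.* If such an early block is unclean, then $x\ne b_t$. The arm $b_t$ heads the shortlist under no more orders of $V$ than $x$ does, so Step 4 removes at least half of $V$. The true order is never removed. There are therefore at most $\log_2N!\le N\ell$ such blocks.

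*The remaining blocks.* Charge every other unclean early block to a filter. If a filter stalled, charge that one. Otherwise, charge the filter that deleted $b_t$. The charge is determined before the block makes any draws. We claim that the potential $\Phi'$ of the charged filter after the block satisfies
$$\mathbb E[\Phi'\mid\text{past}]\le\Bigl(1-\frac\rho{16\ell}\Bigr)\Phi.\tag{5}$$

For a stall, this follows from Lemma 5. Suppose instead that filter $k$ deleted $b_t$ from $C$. Since $m/\ell\le|C|<2k$, Step 5 draws $b_t$ from $C$ with probability
$$1-(1-1/|C|)^{m/\ell}\ge\frac m{2\ell|C|}\ge\frac\rho{4\ell}.$$
In that case $b_t$ is the final survivor and is measured in $C$. By (3), the record is accurate with probability at least $1/2$, and Lemma 4 then halves the potential. This proves (5).

Let $D$ be the total number of blocks charged to a given filter. Blocks not charged to it cannot increase its potential, so (5) gives
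$$\mathbb E\bigl[\Phi_{\rm final}\,e^{\rho D/(16\ell)}\bigr]\le\Phi_0 .$$
Let $\mathcal A$ be the event that all records are accurate. On $\mathcal A$, Lemma 3 gives $\Phi_{\rm final}\ge1$. Jensen's inequality and (4) now yield
$$\mathbb E[D\,\mathbf 1_{\mathcal A}]\le\frac{16\ell}\rho\ln(\Phi_0+1)\le96N\ell^2 .$$
The factor $\rho$ has cancelled, and with it the size of the lists.

*Summing up.* There are at most $\ell$ filters. The expected regret on $\mathcal A$, outside short runs, is therefore at most $2L_0(N\ell+96N\ell^3)=O(N\log^7N/\mu^2)$.

By (3) and a union bound over measurements, $P(\mathcal A^c)\le N^{-2}$. Blocks only duel pairs without a verdict, so they occupy at most $nN^2/2$ steps in total. The event $\mathcal A^c$ thus contributes at most $n$. ∎

## 5 Lower Bounds

Our lower bounds combine many copies of one small problem. Fix a menu of $k\ge3$ arms and a base order on it. Let *instance $i$* be the order obtained by moving arm $i$ to the front. In every instance, the better arm wins with probability exactly $p$.

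**Lemma 6.** Suppose this menu is offered for at least $k/\mu^2$ steps, and let $R_i$ be an algorithm's expected regret on it under instance $i$. Then $\sum_iR_i\ge c_0k^2/\mu^2$, where $c_0=144^{-2}$.

**Theorem 4.** Let $N$ exceed an absolute constant, and let $p$ and $L$ be arbitrary. For every algorithm, there are $L$-stable instances of each of the following kinds.

(a) Condorcet setting, menus of at most three arms, and $\mathbb E[R]=\Omega(N^2/\mu^2)$.

(b) Total order, menus of at most three arms, and $\mathbb E[R]=\Omega(N\log N/\mu^2)$.

(c) Total order, and $\mathbb E[R]=\Omega\bigl(N(\log N/\log\log N)^2/\mu^2\bigr)$.

*Proof.* In each part we draw the preferences and menus at random before play and bound the average regret. Better arms win with probability exactly $p$. Each menu is held for at least $\max\{L,N/\mu^2\}$ steps. After the last menu, a fixed pair is offered forever. Unused arms are ranked last.

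By Lemma 6, a triple whose order is uniformly random given the past costs at least $(1/6)\cdot9c_0/\mu^2$ in expectation.

*(a)* Let $\nu=\lfloor N/3\rfloor$, and take arms $x_i,y_i,z_i$ for $i\in\mathbb Z_\nu$. The $\nu^2$ triples $\{x_i,y_j,z_{i+j}\}$ pairwise share at most one arm. Order each triple independently and uniformly, orient all other pairs arbitrarily, and offer the triples in turn.

*(b)* Use $3^d$ arms, where $d=\lfloor\log_3N\rfloor$. We give each arm a word in $\{1,2,3\}^d$, one letter per stage, and order the arms lexicographically. At stage $\tau$, split each class of arms sharing their first $\tau-1$ letters into triples, by index. Assign the next letters within each triple by an independent uniform bijection, and offer the triples in turn. This gives $d\,3^{d-1}$ triples, each uniformly ordered given the past.

*(c)* We build menus whose arms are uncertain at different scales. Dueling two of them then reveals only whether one of them lies in a single designated cell. This forces a linear search at every scale.

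Let $s$ be the largest integer with $(8s)^s\le\sqrt N$, so that $s=\Theta(\log N/\log\log N)$. Put $A=8s$. Form $s$ cohorts of $\nu=\lfloor N/s\rfloor$ arms each. Give each arm an independent uniform word in $[A]^s$. Order the arms lexicographically, with smaller words better and ties broken by index.

*The menus.* There is one stage for each integer $\tau\in[s/2,s]$, in increasing order. In stage $\tau$, cohort $\tau-d+1$ *works on letter $d$*, for $d=1,\ldots,\tau$.

For a prefix $(v_1,\ldots,v_d)$ with $2\le v_d\le A/2+1$, define its *pool* as follows. The pool consists of the arms in the cohort working on letter $d$ whose word begins with $v_1,\ldots,v_{d-1}$ and whose letter $d$ lies in
$$\{v_d-1,\ v_d+1,\ v_d+3,\ \ldots\}\cap[A].\tag{6}$$
This set has between $A/4$ and $A/2$ elements.

For $v\in[A]^\tau$, let $I(v)=\{d:2\le v_d\le A/2+1\}$. At least half of all $v$ have $|I(v)|\ge\tau/2$. Go through these $v$ in lexicographic order, making $J=\lfloor\nu A^{1-\tau}/8\rfloor$ attempts for each. An attempt offers a menu with one arm $y_d$ for each $d\in I(v)$. The arm $y_d$ is the lowest-indexed arm of the pool of $(v_1,\ldots,v_d)$ not previously taken from that pool. If one of these pools is exhausted, the attempt is skipped.

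A pool at depth $d$ has binomial size with mean at least $\nu A^{1-d}/4$. It is asked for at most $JA^{\tau-d}\le\nu A^{1-d}/8$ arms. By Chernoff's bound, an attempt is skipped with probability at most $s\exp(-\nu/(32\sqrt N))\le1/2$.

For large $N$, each stage has at least $\nu A/32$ attempts. The expected number of menus is therefore at least $s\nu A/128$. Each menu has size $k\in[s/4,s]$, and $k\ge3$.

*The order within a menu.* Say that $y_d$ *jumps* if its letter $d$ equals $v_d-1$. For $d<d'$, the arms $y_d$ and $y_{d'}$ share their first $d-1$ letters, and letter $d$ of $y_{d'}$ is $v_d$. So $y_d$ is better than $y_{d'}$ exactly when $y_d$ jumps.

The jumps thus determine the order of the menu. With no jumps, the arms are ordered by decreasing $d$, and we take this as the base order. If only $y_d$ jumps, the order is instance $y_d$ of Lemma 6.

*What the past reveals.* Give the algorithm the following extra information.

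- At the start of each stage, reveal the first $d-1$ letters of every arm working on letter $d$.
- When a pool is first needed, reveal its members.
- After each menu, reveal which of its arms jumped.

This information determines all menus so far and the law of all duels on earlier menus. Each revealed fact concerns a single arm, so the words remain conditionally independent.

Consider an arm $y_d$ of the current menu. Earlier stages revealed nothing beyond its first $d-1$ letters. In the current stage, any other pool seen so far with the same depth and the same first $d-1$ letters had a smaller last letter. Membership in the current pool determines whether $y_d$ belonged to that earlier pool, and implies that it did not jump there. The arm has not been taken from the current pool before. Its letter $d$ is therefore conditionally uniform on the set (6).

The arms of the menu thus jump independently, each with probability in $[2/A,4/A]$. Any given arm is the only one to jump with probability at least $(2/A)(1-4s/A)=1/A$. By Lemma 6, the menu has conditional expected regret at least $c_0(s/4)^2/(A\mu^2)$.

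Multiplying by the expected number of menus gives $c_0\nu s^3/(2048\mu^2)=\Omega(Ns^2/\mu^2)$. ∎

## 6 Conclusion

We have studied weak regret when the available arms change over time. It remains bounded, and its size depends strongly on whether the arms have a total order. Without one, it is quadratic in $N$. With one, it is always subquadratic, and it is linear up to logarithms once each menu lasts for polylogarithmically many duels. Even then, it grows faster than $N\log N$.

We leave open whether the nearly linear bound holds when the menu changes after every duel, and whether it can be attained in polynomial time.

# Supplementary Materials

## A Proof of Lemma 1

By (2), the process $\exp\bigl(\mu(\mu s/2-W_{ij}(s))\bigr)$ is a nonnegative supermartingale in $s$ that starts at 1. Ville's maximal inequality shows that its supremum is at least $e^{\mu y}$ with probability at most $e^{-\mu y}$. A union bound over pairs gives the tail bound.

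It follows that $\mu B$ is stochastically dominated by $2\ln N$ plus a standard exponential variable. This gives both moment bounds. ∎

## B Proof of Lemma 2

On $G$, we have $W_{ij}(s)\ge\mu s/2-B>0$ for every pair and every $s\ge n$. So all verdicts are correct, and $b_t\in U_t$.

In cases 2 and 3 it follows that $U_t=\{b_t\}$. Case 2 pulls $b_t$. In case 3, the arm $b_t$ has dueled every other arm of $S_t$ at least $n$ times. Its lead is then positive and every other lead is negative, so WS-P pulls it.

Cases 1 and 2 only duel pairs without a verdict, so they always occupy at most $nN^2/2$ steps. Together with (1), this gives
$$R\le\tfrac12N^2(n+4B/\mu+1).$$
By Lemma 1, $\mathbb E[R^2]^{1/2}=O(N^2\log N/\mu^2)$ and $P(G^c)\le N^2e^{-\mu^2n/2}\le N^{-4}$. The Cauchy–Schwarz inequality gives the last claim. ∎

## C Proof of Lemma 3

Fix the records. Form a random sketch by drawing $y_1,\ldots,y_q$ independently and uniformly from $[N]$ and setting $h_i=\mathrm{rk}(y_i)$.

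Take a recorded list $C$ and a rank $h$, and put $\lambda=q|C|/N\ge\rho k=m$. Then $\lambda F_C^\theta(h)$ is binomial with mean $\lambda F_C(h)\le\lambda$. Bernstein's inequality gives
$$P\bigl(|F_C^\theta(h)-F_C(h)|>\varepsilon\bigr)\le2e^{-\varepsilon^2\lambda/3}\le2e^{-3\ell}.$$
There are at most $N^3/2$ pairs $(C,h)$, and $N^3e^{-3\ell}<1$. So some sketch $\theta$ has error at most $\varepsilon$ on all of them.

The records are accurate, so this sketch has $\mathrm{rk}(z)\in H_\theta(z)$ for every arm $z$. Hence $\Phi\ge w(\theta)\ge1$. ∎

## D Proof of Lemma 4

The best arm $z$ of $C$ has $F_C(\mathrm{rk}(z))=1/|C|\le1/m\le\varepsilon$. An accurate record therefore has $\alpha\le2\varepsilon$. After it is added, every $h\in H_\theta(z)$ satisfies $F_C^\theta(h)\le4\varepsilon$.

Each sketch that ruled out $z$ now has $H_\theta(z)=\emptyset$, and so has weight zero. These sketches carried at least half of the potential. ∎

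## E Proof of Lemma 5

Since the filter stalls, $\Phi>0$. Draw a sketch $\theta$ with probability $w(\theta)/\Phi$, independently of the uniformly random arm $z\in C$ and of its measurement. Write $H$ and $H'$ for the interval $H_\theta(z)$ before and after the record is added. We show that $|H'|\le|H|/2$ with probability at least $1/8$.

More than half of the arms of $C$ are not dismissible. So, with probability at least $1/4$, the sketch $\theta$ does not rule out $z$.

Let $a$ be the largest $h\in[N]$ with $F_C^\theta(h)\le4\varepsilon$. If there is no such $h$, then $\theta$ rules out every arm and can be ignored. Call the numbers $a+2^i$ with $i\ge0$ and $a+2^i\le N$ the *markers* of $\theta$. There are at most $\ell$ of them, and they do not depend on $z$.

Let $f=F_C(\mathrm{rk}(z))$, which is uniform on $\{1/|C|,2/|C|,\ldots,1\}$. Call $f$ *exceptional* if $f\le7\varepsilon$, or if $|f-F_C^\theta(h)|\le3\varepsilon$ for some marker $h$. Given $\theta$, this has probability at most
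$$7\varepsilon+\ell\,(6\varepsilon+1/|C|)\le7\varepsilon(\ell+1).$$
By (3), the record is inaccurate with probability at most $\varepsilon$. These two probabilities sum to at most $15\varepsilon\ell=1/8$.

With probability at least $1/8$, then, $\theta$ does not rule out $z$, the value $f$ is not exceptional, and the record is accurate. Assume all three, and assume $H'\ne\emptyset$, since otherwise there is nothing to prove.

Every $h\in H'$ satisfies $|F_C^\theta(h)-f|\le3\varepsilon$. So $h>a$, and $h$ is not a marker. Since $H'$ is an interval, it lies strictly between $a+2^i$ and $a+2^{i+1}$ for some $i\ge0$. In particular, $|H'|<2^i$.

Because $\theta$ does not rule out $z$, the interval $H$ contains a rank at most $a$. It also contains $H'$. It therefore contains the $2^i+1$ ranks $a,\ldots,a+2^i$, none of which lies in $H'$. Thus $|H'|\le|H|/2$, as claimed.

On this event, $w(\theta)$ is multiplied by at most $2^{-\rho}\le1-\rho/2$. Weights never increase, so the expected new potential is at most $(1-\rho/16)\Phi$. ∎

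## F Proof of Lemma 6

Let $u=\lfloor1/(144\mu^2)\rfloor+1$. Let $E_{i,t}$ be the event that arm $i$ is not pulled at step $t$ and was pulled in fewer than $u$ earlier steps. Write $P_0$ for probability under the base order and $P_i$ for probability under instance $i$.

Each step pulls two arms. So for $t\le\lceil ku/12\rceil$,
$$\frac1k\sum_iP_0(E_{i,t})\ge1-\frac2k-\frac{2(t-1)}{ku}\ge\frac16 .$$

Instance $i$ differs from the base order only in duels between $i$ and the arms that it has overtaken. Generate the outcomes of all these duels from one sequence of coins, with bias $1-p$ under $P_0$ and bias $p$ under $P_i$. The event $E_{i,t}$ is determined by the first $u-1$ of these coins, together with independent randomness that has the same law under both measures.

The Hellinger affinity between the two laws of those coins is $(1-\mu^2)^{(u-1)/2}$. Their total variation distance is therefore at most
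$$\sqrt{1-(1-\mu^2)^{u-1}}\le\mu\sqrt{u-1}\le\frac1{12}.$$
Hence $\sum_iP_i(E_{i,t})\ge k/12$ for each $t\le\lceil ku/12\rceil$. The menu lasts at least this long, because $u/12\le1/\mu^2$.

Under instance $i$, the event $E_{i,t}$ incurs regret. Summing over $t$ gives $\sum_iR_i\ge k^2u/144\ge c_0k^2/\mu^2$. ∎
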